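# LST: Lipschitz Self-Training with Sharp $\ell_2$ Certified Robustness Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz networks trained on pseudolabels can be certified at large radii. The bound of Xu, Li and Li for this setting controls only the average radius, requires a small consistency loss, and loses a fixed fraction of the radius to the teacher's mistakes. In this paper, we show that the Lipschitz constraint alone corrects pseudolabels. Suppose small sets expand by a factor $c>1$ at distance $h$. For every Lipschitz model, we bound both the average radius and the certified accuracy at all radii, without a consistency term. Suppose further that the teacher has error $\varepsilon$ and that a small robust error $\mu$ is achievable at radius $m$. Then the minimizer of the plain pseudolabel loss has certified error at most $2(\varepsilon+\mu)c^{-k}$ at radius $m-kh$. On the other hand, training a class of metric entropy $D$ on $n$ unlabelled points costs only $O(h(1+D/n))$ in radius. We give examples showing that the teacher condition, the decay rate, the coefficient $2$ of $\varepsilon$, and the term $hD/n$ cannot be improved.

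## 1 Introduction

A bound on the Lipschitz constant of a classifier turns its prediction margin into a deterministic robustness certificate [6]. Xu, Li and Li [1] built such classifiers by layer-wise orthogonal training (LOT) and analyzed how they benefit from unlabelled data. They consider two classes, a teacher with error $\varepsilon$, and the expansion assumption of [2] with factor $c>3$. Their certified radius theorem states that every model $G$ satisfies
$$
\mathrm{CertR}(G)\ \ge\ \frac{\frac12-\frac{c+3}{c-1}L(G)-\frac{2c+2}{c-1}R(G)+\varepsilon}{\mathrm{Lip}(G)}. \tag{1}
$$
Here $\mathrm{CertR}$ is the average robust radius, $L$ is the loss on pseudolabels, and $R$ is a consistency loss.

However, (1) has three limitations. First, $R$ is not the quantity that LOT trains, and it can make the bound negative for a perfectly accurate linear model. Second, even when $R=0$ and $L=\varepsilon$, the bound loses a fraction $8\varepsilon/(c-1)$ of the target radius $m=1/(2\mathrm{Lip}(G))$. Third, it concerns an average, whereas robustness is reported as certified accuracy at a given radius.

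In this work, we address all three. The key observation is that a Lipschitz model changes little over the distance $h$ at which the data expand. The teacher's mistakes therefore cost a radius proportional to $h$, however large $m$ is.

**Technical contributions.**

- We bound the average radius and the whole certified accuracy curve of every Lipschitz model in terms of its pseudolabel loss. The result allows any number of classes and any $c>1$. It also sharpens (1) under the original hypotheses.
- We prove that the minimizer of this loss has exponentially small certified error. Repeating the minimization approaches the optimal robust error within a factor close to $2$.
- We prove a version in terms of the training loss, which is informative with fewer unlabelled points than parameters. It rests on a partition of each class into cells on which all Lipschitz functions concentrate.
- We give matching lower bounds.

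## 2 Related Work

**Self-Training under Expansion.** Wei et al. [2] introduce the expansion assumption. They bound the error of a consistency-regularized student by $\frac{2}{c-1}\varepsilon+\frac{2c}{c-1}\mu$, where $\mu$ measures class separation, and they also analyze repeated self-training. Cai et al. [3] obtain error $O(\mu)$ under a hard consistency constraint. They assume that subpopulations expand up to half their mass and that the teacher is correct by plurality on each. Lang et al. [4] allow partial coverage and average-case consistency. These bounds concern clean error and need a separate consistency or robustness term, as does the extension to continuous models in [1]. Our comparison of the teacher's mistakes with their neighbours follows [2].

**Certified Robustness for Lipschitz Models.** Linear losses over Lipschitz functions are related to optimal transport and to the mean certificate in [7, 8]. Carmon et al. [5] prove that self-training helps robustness in a Gaussian model. We assume no parametric form for the data, and the teacher's mistakes may be located anywhere.

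**Concentration of Measure.** Iterating an expansion inequality to obtain exponential tails goes back to Gromov and Milman [9]; see [10] for the connection to adversarial examples. Bubeck and Sellke [11] show that Lipschitz models generalize faster on mixtures of concentrated distributions, and [12] extends this to stable classifiers. We borrow their device of separating component means from fluctuations, but we derive the mixture structure from expansion. That step is a metric counterpart of partitioning graphs into expanders [13, 14] and is related to multi-set concentration [15].

## 3 Problem Setup

### 3.1 Lipschitz Models and Certified Robustness

Let $P$ be a distribution on $\mathbb R^d$ with ground truth $G^*:\mathbb R^d\to[K]$. Class $i$ has probability $\pi_i\ge\pi_{\min}>0$, conditional law $P_i$ and expectation $\mathbb E_i$. Sets and labelings are Borel, and distances are Euclidean.

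A *model* is a map $G:\mathbb R^d\to[0,1]^K$ with $G_i+G_j\le1$ for $i\ne j$. It predicts a largest coordinate. Let $\mathcal G_m$ be the set of models whose coordinates are $1/(2m)$-Lipschitz. For $G\in\mathcal G_m$, define
$$
\mathrm{cert}_G(x)=m\big(2G_{G^*(x)}(x)-1\big),\qquad \mathrm{CertErr}(G;\rho)=P(\mathrm{cert}_G<\rho).
$$
If $\mathrm{cert}_G(x)>0$, the true coordinate exceeds $1/2$ on the open ball of that radius around $x$, so the prediction there is $G^*(x)$. Let $\mathrm{CertR}(G)$ be the mean of the largest radius with this last property. Then $\mathrm{CertR}(G)\ge\mathbb E\,\mathrm{cert}_G$.

The binary models of [1] are the pairs $(G,1-G)$. A 1-Lipschitz network with logits $f$ also gives a model: clip $\frac12+(f_i-\max_{j\ne i}f_j)/(2\sqrt2\,m)$ to $[0,1]$. Then $\mathrm{cert}_G$ is the usual LOT certificate truncated at $m$.

### 3.2 Pseudolabels

A teacher $G_{pl}:\mathbb R^d\to[K]$ errs on the set $M=\{G_{pl}\ne G^*\}$. Write $\varepsilon=P(M)$ and $\varepsilon_i=P_i(M)$. The loss of [1] extends to $K$ classes as
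$$
L(G)=\mathbb E\big[1-G_{G_{pl}(x)}(x)\big].
$$
Let $L_i(G)$ be the same expectation under $P_i$.

## 4 LST: Lipschitz Self-Training

We study the student
$$
\hat G\in\arg\min_{G\in\mathcal G_m}L(G). \tag{2}
$$
This is a linear objective over a convex set, with no consistency regularizer. A minimizer exists by the Arzelà–Ascoli theorem and dominated convergence.

**Repeating the Step.** The predictions of $\hat G$ can serve as the teacher in another round of (2).

**Training on a Sample.** Given $n$ independent unlabelled points, let $\hat L$ and $\hat\varepsilon$ be the empirical versions of $L$ and $\varepsilon$. The teacher is fixed independently of this sample. We say that $\mathcal F\subseteq\mathcal G_m$ has *entropy* $D$ if some set $\mathcal F_0\subseteq\mathcal G_m$ of at most $e^D$ models approximates each $G\in\mathcal F$ within $h/(2m)$, in every coordinate and on the support of $P$. Here $h$ is the expansion distance defined below.

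For example, let $\mathcal F$ be indexed by a subset of $[-1,1]^p$, with outputs $2mG_i(x)$ that are $\beta$-Lipschitz in the index for the sup norm. Taking one model per grid cell gives $D=p\log(1+2\beta/h)$.

## 5 Theoretical Analysis

For a set $V$, write $V^h=\{x:\mathrm{dist}(x,V)\le h\}$.

**Assumption 1 (Expansion).** There are $h>0$, $c>1$ and $b\in(0,1]$ such that $P_i(V^h)\ge\min\{cP_i(V),b\}$ for all $i$ and $V$.

**Assumption 2 (Teacher).** We have $\varepsilon_i\le\bar a$ for all $i$, where $0<\bar a<b/2$. We set $\gamma=1-2\bar a/b$ and $\ell=\lceil\log_c(b/\bar a)\rceil$.

**Remark.** (i) In [1], $\mathcal B(x)$ is the set of points within distance $r$ of a transformation of $x$, and two points are neighbours when these sets meet. With $\bar a=\max_i\varepsilon_i$, sets of class probability at most $\bar a$ are assumed to expand by a factor $c\in(3,1/\bar a]$. Suppose $P$ has no atoms and neighbours are within distance $h$; without augmentation, $h=2r$. Passing to subsets of mass $\bar a$ gives our assumptions with $b=c\bar a$, $\ell=1$ and $\gamma=1-2/c$.

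(ii) Assumption 1 is preserved by 1-Lipschitz maps. By Gaussian isoperimetry [17], all 1-Lipschitz images of $N(0,I/d)$ satisfy it with $h=d^{-1/2}$, $c=3$ and $b=1/2$.

### 5.1 Certified Radius of Lipschitz-bounded Models

**Theorem 1 (Certified radius without consistency).** Suppose Assumptions 1 and 2 hold. For $G\in\mathcal G_m$, let
$$
\Lambda_i=\frac2\gamma\Big(m\big(L_i(G)-\varepsilon_i\big)+\ell h\varepsilon_i\Big).
$$
Then $\mathbb E_i\,\mathrm{cert}_G\ge m-\Lambda_i$. In particular,
$$
\mathrm{CertR}(G)\ge m-\frac2\gamma\Big(m\big(L(G)-\varepsilon\big)+\ell h\varepsilon\Big). \tag{3}
$$
Moreover, for every class $i$ and integer $k\ge0$,
$$
P_i\big(\mathrm{cert}_G<m-\Lambda_i/b-kh\big)\le b\,c^{-k}. \tag{4}
$$
If $\sum_iG_i\le1$, Assumption 2 can be weakened. It suffices that $\varepsilon_i\le\bar a$ and $P_i(G_{pl}=j)\le\bar a'$ for all $i\ne j$, where $0<\bar a'\le\bar a$ and $\bar a+\bar a'<b$. In this case take $\gamma=1-(\bar a+\bar a')/b$ and $\ell=\lceil\log_c(b/\bar a')\rceil$.

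The same argument improves (1) in its original generality, with atoms and arbitrary transformations. Let $K=2$ and $\delta\in[0,1/c]$. As in [1], $R(G)$ is the probability of the complement of
$$
S=\{x:\ G_i(x)\ge(1-\delta)G_i(z)\ \text{ for } i=1,2 \text{ and all } z\in\mathcal B(x)\}.
$$

**Proposition 1 (Original setting).** Under the expansion hypothesis of [1], every Lipschitz binary model with $G_1+G_2=1$ satisfies
$$
\mathrm{CertR}(G)\ge\frac{\frac12-\frac{c}{c-2}L(G)-\frac{2c-2}{c-2}R(G)+\varepsilon}{\mathrm{Lip}(G)}.
$$
For every $c>3$, both coefficients are strictly smaller than those in (1).

**Discussion.** In the setting of Remark (i), the teacher's cost in radius drops from $8m\varepsilon/(c-1)$ in (1) to $2ch\varepsilon/(c-2)$ in (3), and $R$ disappears. Inequality (4) has no counterpart in [1]. The excess loss only shifts the certified accuracy curve and creates no error floor. The last part of Theorem 1 also covers teachers that are usually wrong. For $b=1$, it applies with 30% accuracy per class if no wrong label receives more than 10%.

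### 5.2 Certified Error of the Student

**Assumption 3 (Separation).** There is a classifier $F$ such that, with probability at least $1-\mu$ over $x$, it equals $G^*(x)$ on the open ball of radius $m$ around $x$.

**Theorem 2 (Certified error at every radius).** Suppose Assumptions 1–3 hold. Every minimizer in (2) satisfies, for all integers $k\ge0$,
$$
\mathrm{CertErr}(\hat G;m-kh)\le2\varepsilon c^{-k}+2\mu/\gamma .
$$
If $2\mu<\gamma b\pi_{\min}$, then
$$
\mathrm{CertErr}(\hat G;m-kh)\le2(\varepsilon+\mu)\,c^{-k}. \tag{5}
$$

**Corollary 1 (Repeated training).** In the same setting, let $k_0$ be the largest integer with $k_0h<m$, and put $\theta=2c^{-k_0}$. If $\theta<1$ and $2\mu<b\pi_{\min}\min\{\gamma,1-\theta\}$, the student after $T$ rounds has certified error at most
$$
\Big(2\varepsilon\theta^{T-1}+\frac{2\mu}{1-\theta}\Big)c^{-k}\qquad\text{at radius } m-kh.
$$

**Discussion.** The teacher needs no robustness of its own. Once $2(\varepsilon+\mu)c^{-k}<\varepsilon$, the student's *certified* error in (5) is below the teacher's *clean* error. At $k=0$, repeated training approaches $2/(1-\theta)$ times the best robust error available with true labels. Note that our $\mu$ is measured at the target radius $m$, while [1, 2] measure separation at the expansion distance.

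### 5.3 Certified Radius from the Training Loss

**Theorem 3 (Finite samples).** Suppose Assumptions 1 and 2 hold, and let $\mathcal F\subseteq\mathcal G_m$ have entropy $D$. Let $\eta\in(0,1)$ and $n\ge\frac{11}{\gamma^2b\pi_{\min}}\log\frac{2K}{b\eta}$. With probability at least $1-\eta$, every $G\in\mathcal F$ satisfies $\mathbb E\,\mathrm{cert}_G\ge m-\hat\Lambda$, where
$$
\hat\Lambda=\frac{4m}\gamma\big(\hat L(G)-\hat\varepsilon\big)+\frac h\gamma\Big(C_{b,c}+\frac{18\,(D+\log(2/\eta))}{n\log c}\Big),\qquad C_{b,c}=O\Big(1+\frac{\log(2/b)}{b\log c}\Big).
$$
On the same event, (4) holds with $\hat\Lambda/\pi_i$ in place of $\Lambda_i$. If $G$ minimizes $\hat L$ over $\mathcal F$, then $\hat L(G)-\hat\varepsilon$ is at most the smallest training loss in $\mathcal F$ with respect to the true labels.

**Discussion.** Fix $b,c,\gamma,\pi_{\min}$ and $\eta$, and let $m/h$ be large. Suppose some model in $\mathcal F$ correctly certifies the sample at radius $m$. Then $n=O(1+Dh/m)$ unlabelled points suffice for certified error at most $c^{-\lfloor m/4h\rfloor}$ at radius $m/2$. In contrast, the finite-sample bounds of [2, 3] add a term of order $n^{-1/2}$ to the error. For the distributions of Remark (ii) and constant $m$, about $1+D/\sqrt d$ points give certified error $e^{-\Omega(\sqrt d)}$.

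## 6 Tightness

All examples below have two equally likely classes and satisfy Assumption 1. In (a)–(d), $c>1$ and $b\le1/2$ are arbitrary.

**Theorem 4 (Lower bounds).**

**(a) Theorem 1.** For any $\varepsilon=\bar a<b/2$ and $0<q<m-h$, there is an instance and a model with $\Lambda_i=bq+(2\ell-1)h\varepsilon/\gamma$ and $\mathrm{CertR}(G)=m-bq-h\varepsilon$. A fraction $b$ of each class has radius at most $m-q$. Thus (3) and the shift $\Lambda_i/b$ in (4) are exact as $h\to0$.

**(b) Teacher condition.** If $\varepsilon_i=b/2$ is allowed, no learner can guarantee error below $\varepsilon$, even knowing $P$ and with $\mu=0$.

**(c) Teacher term.** For any $\varepsilon=\bar a<b/2$, there is an instance with $\mu=0$ in which every minimizer in (2) satisfies
$$
\mathrm{CertErr}(\hat G;m-kh)=\frac{2\varepsilon}{1+c^{-2m/h}}\,c^{-k}\qquad\text{whenever } kh<2m.
$$

**(d) Separation term.** For any $\mu\le1/2$ and $kh<m$, there is an instance satisfying Assumption 3 in which every classifier has robust error at least $\mu c^{-k}/2$ at radius $m-kh$.

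**(e) Sample term.** Take $h=1$, $b=1/2$, a universal $c>1$ and a perfect teacher. For all $n$ and $m$, there is an instance and a class of entropy $O(n(m+\log2n))$ that contains a model of zero loss. Nevertheless, with probability at least $0.85$, some minimizer of $\hat L$ has error at least $0.47$.

Part (e) shows that the order $hD/n$ in Theorem 3 is necessary when $m/h\ge\log 2n$.

## 7 Conclusion

In this work, we show that a Lipschitz constraint can replace consistency regularization in self-training, with sharp guarantees on certified accuracy. Theorems 1–3 are informative when the expansion distance is small compared with the target radius. They concern the loss analyzed in [1], and they do not address cross-entropy training or the optimization of network weights.

## References

[1] X. Xu, L. Li, B. Li. LOT: Layer-wise orthogonal training on improving $\ell_2$ certified robustness. NeurIPS 2022.

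[2] C. Wei, K. Shen, Y. Chen, T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. ICLR 2021.

[3] T. Cai, R. Gao, J. D. Lee, Q. Lei. A theory of label propagation for subpopulation shift. ICML 2021.

[4] H. Lang, D. Sontag, A. Vijayaraghavan. Theoretical analysis of weak-to-strong generalization. NeurIPS 2024.

[5] Y. Carmon, A. Raghunathan, L. Schmidt, P. Liang, J. Duchi. Unlabeled data improves adversarial robustness. NeurIPS 2019.

[6] Y. Tsuzuku, I. Sato, M. Sugiyama. Lipschitz-margin training. NeurIPS 2018.

[7] M. Serrurier et al. Achieving robustness in classification using optimal transport with hinge regularization. CVPR 2021.

[8] L. Béthune et al. Pay attention to your loss: understanding misconceptions about 1-Lipschitz neural networks. NeurIPS 2022.

[9] M. Gromov, V. Milman. A topological application of the isoperimetric inequality. Amer. J. Math., 1983.

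[10] S. Mahloujifar, D. Diochnos, M. Mahmoody. The curse of concentration in robust learning. AAAI 2019.

[11] S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. NeurIPS 2021.

[12] J. von Berg, A. Fono, M. Datres, S. Maskey, G. Kutyniok. The price of robustness: stable classifiers need overparameterization. arXiv:2603.02806.

[13] S. Oveis Gharan, L. Trevisan. Partitioning into expanders. SODA 2014.

[14] F. Vigolo. Remarks on partitions into expanders. arXiv:2001.01522.

[15] N. Gozlan, R. Herry. Multiple sets exponential concentration and higher order eigenvalues. arXiv:1804.06133.

[16] S. Bobkov, C. Houdré. Isoperimetric constants for product probability measures. Ann. Probab., 1997.

[17] C. Borell. The Brunn–Minkowski inequality in Gauss space. Invent. Math., 1975.

## Appendix A. Proof of Theorem 1 and Proposition 1

We write $\mathbb E[g;A]=\mathbb E[g\mathbf 1_A]$ and $\sigma=1-2\cdot\mathbf 1_M$.

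**Definition (Shortfall).** For $G\in\mathcal G_m$, let $s_i=2m(1-G_i)$ and $s(x)=s_{G^*(x)}(x)$. Each $s_i$ is 1-Lipschitz with values in $[0,2m]$, and $\mathrm{cert}_G=m-s$.

**Fact 1.** Pointwise, $\sigma s\le2m\big(1-G_{G_{pl}}-\mathbf 1_M\big)\le s$. The left inequality is an equality for binary models with $G_1+G_2=1$.

*Proof.* Outside $M$, all three terms equal $s$. On $M$, the middle term is $-2mG_{G_{pl}}$, and $0\le2mG_{G_{pl}}\le s$ by the pairwise constraint. ∎

In the following, $Q$ denotes any one of the $P_i$. Iterating Assumption 1 gives
$$
Q(V^{kh})\ge\min\{c^kQ(V),b\}. \tag{6}
$$

**Lemma 1.** Let $g$ be 1-Lipschitz and let $k\ge0$ be an integer.

(i) If $Q(g>t)<b$, then $Q(g>t+kh)\le c^{-k}Q(g>t)$.

(ii) If $g\ge0$ and $\mathbb E_Qg\le\lambda$, then $Q(g>\lambda/b+kh)\le bc^{-k}$.

(iii) If $g\ge0$, $Q(A)\le\alpha$ and $c^k\alpha\ge b$, then $\mathbb E_Q[g;A]\le\frac\alpha b\mathbb E_Qg+khQ(A)$.

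*Proof.* (i) For $\zeta>0$, the set $V=\{g>t+kh+\zeta\}$ satisfies $V^{kh}\subseteq\{g>t\}$. This last set has mass below $b$, so (6) gives $c^kQ(V)\le Q(g>t)$. Let $\zeta\to0$.

(ii) The strict form of Markov's inequality gives $Q(g>\lambda/b)<b$, which also holds when $\lambda=0$. Apply (i).

(iii) For $t>0$, put $V_t=A\cap\{g>t+kh\}$. Then $V_t^{kh}\subseteq\{g\ge t\}$ and $Q(V_t)\le\alpha$, so (6) gives $Q(g\ge t)\ge(b/\alpha)Q(V_t)$. Integrating over $t$ yields $\mathbb E_Qg\ge(b/\alpha)\mathbb E_Q[(g-kh)_+;A]$. Finally, $g\le(g-kh)_++kh$. ∎

**Proof of Theorem 1.** By Fact 1 and Lemma 1(iii) with $\alpha=\bar a$ and $k=\ell$,
$$
2m(L_i-\varepsilon_i)\ge\mathbb E_is_i-2\mathbb E_i[s_i;M]\ge\gamma\,\mathbb E_is_i-2\ell h\varepsilon_i .
$$
Thus $\mathbb E_is_i\le\Lambda_i$. Averaging over classes gives (3), and Lemma 1(ii) gives (4).

If $\sum_jG_j\le1$, we start from the identity
$$
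2m(L_i-\varepsilon_i)=\mathbb E_is_i-\mathbb E_i[s_i;M]-\sum_{j\ne i}\mathbb E_i[2mG_j;\,G_{pl}=j].
$$
Apply Lemma 1(iii) with $k=\ell$, using $\alpha=\bar a$ for the second term and $\alpha=\bar a'$ for each term of the sum. Since $\sum_{j\ne i}2mG_j\le s_i$, the right side is again at least $\gamma\mathbb E_is_i-2\ell h\varepsilon_i$. ∎

**Proof of Proposition 1.** The loss $R$ is nonincreasing in $\delta$, so we may take $\delta=1/c$. Let $x,x'\in S$ and $z\in\mathcal B(x)\cap\mathcal B(x')$. For either coordinate,
$$
G_i(x')\ge(1-\delta)G_i(z),\qquad 1-G_i(x)\ge(1-\delta)(1-G_i(z)).
$$
Adding these gives $G_i(x')\ge G_i(x)-\delta$.

Put $u(x)=1-G_{G^*(x)}(x)$. In each class, apply expansion to $M\cap S\cap\{u>t+\delta\}$. Its neighbours in that class lie either in $S^c$ or in $S\cap\{u>t\}$. Summing over classes,
$$
c\,P(M\cap S\cap\{u>t+\delta\})\le P(S\cap\{u>t\})+R.
$$
Integrating over $t\in[0,1-\delta]$ gives $c\,\mathbb E[(u-\delta)_+;M\cap S]\le\mathbb E[u;S]+(1-\delta)R$. Therefore,
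$$
\mathbb E[u;M]\le\delta\varepsilon+\frac{\mathbb Eu}c+\frac{1-\delta}cR+\mathbb E\Big[(u-\delta)_+-\frac uc\,;S^c\Big]\le\delta\varepsilon+\frac{\mathbb Eu}c+(1-\delta)R,
$$
where we used $(u-\delta)_+-u/c\le(1-1/c)(1-\delta)$. Substituting into $L=\mathbb Eu+\varepsilon-2\mathbb E[u;M]$ yields
$$
\mathbb Eu\le\frac c{c-2}L+\frac{2c-2}{c-2}R-\varepsilon.
$$
The result follows from $\mathrm{CertR}(G)\ge(\frac12-\mathbb Eu)/\mathrm{Lip}(G)$. Each of the two coefficient comparisons reduces to $c>3$. ∎

## Appendix B. Proof of Theorem 2 and Corollary 1

We move the minimizer by a small equal amount toward an ideal model wherever the two differ. Optimality then limits the mass of points that lack the full certificate. This is analogous to the median condition for an $\ell_1$ fit.

**Lemma 2.** Suppose Assumption 3 holds. Let $G$ minimize (2), and put $p_i=P_i(s_i>0)$. Then
$$
\sum_i\pi_i(p_i-2\varepsilon_i)_+\le2\mu.
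$$

*Proof.* Let $W_i$ be the closed set of centres of open $m$-balls on which $F\equiv i$. Distinct $W_i$ are at distance at least $2m$. The set $Z=\{x:x\notin W_{G^*(x)}\}$ has mass at most $\mu$.

Fix $I\subseteq[K]$. Put $H_i=(1-\mathrm{dist}(\cdot,W_i)/2m)_+$ if $i\in I$ and $W_i\neq\emptyset$, and $H_i=0$ otherwise. Define
$$
T_i=\min\Big\{\max(G_i,H_i),\ \min_{j\ne i}(1-H_j)\Big\}.
$$
Each $T_i$ is $[0,1]$-valued and $1/(2m)$-Lipschitz. To check the pairwise constraint at a point, let $i\neq j$. If $H_i\ge G_i$, then $T_i\le H_i$ and $T_j\le1-H_i$. The case $H_j\ge G_j$ is symmetric. Otherwise $T_i+T_j\le G_i+G_j\le1$. Hence $T\in\mathcal G_m$. On $W_i$, we have $T_i=1$ if $i\in I$, and $T=G$ if $i\notin I$.

For $t>0$, set $G_i^t=\mathrm{med}(G_i-t,T_i,G_i+t)$. This function lies between $G_i$ and $T_i$ and is $1/(2m)$-Lipschitz. Since the median is monotone,
$$
G_i^t\le\mathrm{med}(1-G_j-t,\ 1-T_j,\ 1-G_j+t)=1-G_j^t\qquad(i\ne j).
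$$
Thus $G^t\in\mathcal G_m$ and $L(G^t)\ge L(G)$. Dividing by $t$ and applying dominated convergence as $t\to0$ gives
$$
\mathbb E\,\mathrm{sign}\big(T_{G_{pl}}-G_{G_{pl}}\big)\le0.
$$

Let $X=\{G^*\in I\}$. We claim that, pointwise,
$$
\mathrm{sign}\big(T_{G_{pl}}-G_{G_{pl}}\big)\ge\mathbf 1_{X\cap\{s>0\}}-2\cdot\mathbf 1_{X\cap M}-2\cdot\mathbf 1_Z.
$$
On $Z\cup(X\cap M)$, the right side is at most $-1$. Outside $Z\cup X$, both sides vanish. At all remaining points $T_{G_{pl}}=1$, so both sides equal $\mathbf 1_{\{s>0\}}$.

Taking expectations gives $\sum_{i\in I}\pi_i(p_i-2\varepsilon_i)\le2\mu$. Choose $I=\{i:p_i>2\varepsilon_i\}$. ∎

**Proof of Theorem 2.** Put $x_i=(p_i-2\varepsilon_i)_+$. If $p_i<b$, Lemma 1(i) gives $P_i(s_i>kh)\le(2\varepsilon_i+x_i)c^{-k}$. If $p_i\ge b$, then $2\varepsilon_i\le(1-\gamma)p_i$, so $P_i(s_i>kh)\le p_i\le x_i/\gamma$. Summing with weights $\pi_i$ and using Lemma 2 proves the first bound.

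The second case forces $\pi_ix_i\ge\gamma b\pi_{\min}$. It cannot occur when $2\mu<\gamma b\pi_{\min}$, which proves (5). ∎

**Proof of Corollary 1.** Superscripts denote the round. As above, $p_i^{(1)}<b$. Suppose $p_i^{(t)}<b$. A misclassified point has $s\ge m>k_0h$, so Lemma 1(i) gives $2\varepsilon_i^{(t+1)}\le\theta p_i^{(t)}$. By Lemma 2,
$$
p_i^{(t+1)}\le\theta p_i^{(t)}+2\mu/\pi_i<b.
$$
Thus $p_i^{(t)}<b$ in all rounds. The average $p^{(t)}=\sum_i\pi_ip_i^{(t)}$ satisfies $p^{(1)}\le2\varepsilon+2\mu$ and $p^{(t+1)}\le\theta p^{(t)}+2\mu$, again by Lemma 2. Solve this recursion and apply Lemma 1(i). ∎

## Appendix C. Proof of Theorem 3

We first show that all Lipschitz functions are nearly constant on the cells of one fixed partition. Put
$$
N=\lfloor1/b\rfloor,\qquad \ell_0=\lceil(N+1)\log_c(2N^2+3)\rceil,\qquad \tau=(2\ell_0+1)h.
$$

**Lemma 3 (Partition).** There is a partition of $\mathbb R^d$ into cells of $Q$-mass at least $b$ with the following property. For every 1-Lipschitz $g\ge0$, there is a function $\bar g\ge0$, constant on each cell, such that
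$$
Q\big(|g-\bar g|>7\tau+3kh\big)\le c^{-k}\qquad\text{for all integers }k\ge0.
$$

*Proof.* **A maximal packing.** Let $w_\kappa=b(2N^2+3)^{-\kappa}$. A *$\kappa$-packing* consists of $\kappa$ sets, each of mass at least $w_\kappa$, at pairwise distance at least $\tau$. For $\kappa\le N+1$, their $\ell_0h$-neighbourhoods are disjoint and have mass at least $b$ by (6). Hence there is no $(N+1)$-packing. The whole space is a 1-packing. We can therefore choose $\kappa\le N$ such that a $\kappa$-packing $U_1,\dots,U_\kappa$ exists and no $(\kappa+1)$-packing does. Write $w=w_{\kappa+1}$.

For 1-Lipschitz $g$, let $v_j(g)$ be its smallest median under $Q(\cdot\mid U_j)$. The set $U_j\cap\{g\le v_j(g)\}$ has mass at least $w$. So $U_j\cap\{g\ge v_j(g)+\tau\}$ has mass below $w$, since otherwise these two sets could replace $U_j$ and give a $(\kappa+1)$-packing. The lower tail is symmetric, and thus
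$$
Q\big(U_j\cap\{|g-v_j(g)|\ge\tau\}\big)<2w. \tag{7}
$$

**The cells.** For each pair $j,l$, the supremum of $|v_j(g)-v_l(g)|$ over 1-Lipschitz $g$ is finite. Indeed, it is at most the diameter of a ball containing more than half the mass of each of $U_j$ and $U_l$. Choose a function attaining this supremum within $\tau$. This gives a family $\mathcal H$ of at most $N^2$ functions. Define the 1-Lipschitz functions
$$
\varphi_j(x)=\max_{f\in\mathcal H}|f(x)-v_j(f)|.
$$
By the triangle inequality, for all $x$ and all 1-Lipschitz $g$,
$$
|v_j(g)-v_l(g)|\le\varphi_j(x)+\varphi_l(x)+\tau. \tag{8}
$$
By (7), the set $U_j'=U_j\cap\{\varphi_j<\tau\}$ has mass at least $w_\kappa-2N^2w=3w$. Assign its $\ell_0h$-neighbourhood to the cell $C_j$. These neighbourhoods are disjoint and have mass at least $b$. Assign every remaining point $x$ to the first $j$ minimizing $\varphi_j(x)$. Then
$$
\varphi_j(x)\le\max\{2\tau,\ \min_l\varphi_l(x)\}\qquad\text{for }x\in C_j. \tag{9}
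$$

**Concentration.** Given $g$, set $\bar g=v_j(g)$ on $C_j$, and consider the 1-Lipschitz function
$$
\Phi(x)=\min_l\max\{\varphi_l(x),\ |g(x)-v_l(g)|\}.
$$
By (7), each $U_l'$ contains a set of mass at least $w$ on which $\Phi<\tau$. The set $\{\Phi\ge2\tau\}$ is at distance at least $\tau$ from all these sets. As there is no $(\kappa+1)$-packing, its mass is below $w<b$. Lemma 1(i) now gives $Q(\Phi>2\tau+kh)\le c^{-k}$.

Finally, let $x\in C_j$ and let $l$ attain the minimum in $\Phi(x)$. By (8) and (9),
$$
|g(x)-v_j(g)|\le\Phi(x)+\varphi_j(x)+\varphi_l(x)+\tau\le2\Phi(x)+\max\{2\tau,\Phi(x)\}+\tau.
$$
This is at most $7\tau+3kh$ whenever $\Phi(x)\le2\tau+kh$. ∎

**Proof of Theorem 3.** Apply Lemma 3 to each $P_i$, and intersect its cells with $\{G^*=i\}$. There are at most $K/b$ resulting cells. Each cell $C$ satisfies $P(C)\ge b\pi_{\min}$ and, by Assumption 2, $\mathbb E[\sigma;C]\ge\gamma P(C)$.

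Write $\hat{\mathbb E}$ for the sample mean. The variable $\sigma\mathbf 1_C$ has variance at most $P(C)$ and deviates from its mean by at most $2$. By Bernstein's inequality,
$$
\Pr\Big[\hat{\mathbb E}[\sigma;C]<\tfrac\gamma2P(C)\Big]\le\exp\big(-3n\gamma^2P(C)/32\big)\le\frac{b\eta}{2K}.
$$
So, with probability at least $1-\eta/2$, every nonnegative cellwise constant function $\bar s$ satisfies
$$
\hat{\mathbb E}[\sigma\bar s]\ge\tfrac\gamma2\,\mathbb E\bar s. \tag{10}
$$

For $G\in\mathcal F_0$, let $\bar s$ equal $\bar s_i$ from Lemma 3 on class $i$, and put
$$
Y=\frac{\log c}{3h}\big(|s-\bar s|-7\tau-3h\big)_+.
$$
Lemma 3 gives $P(Y>t)\le e^{-t}$, so $\mathbb EY\le1$ and $\mathbb Ee^{Y/2}\le2$. By the Chernoff bound and a union bound, with probability at least $1-\eta/2$, every $G\in\mathcal F_0$ has
$$
\hat{\mathbb E}Y\le2+2(D+\log(2/\eta))/n.
$$

For $G\in\mathcal F$, use the function $\bar s$ of its approximant in $\mathcal F_0$. The two shortfalls differ by at most $h$. Hence both $\mathbb E|s-\bar s|$ and $\hat{\mathbb E}|s-\bar s|$ are at most
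$$
\omega=7\tau+4h+\frac{6h}{\log c}\Big(1+\frac{D+\log(2/\eta)}n\Big).
$$
Combining this with Fact 1 and (10),
$$
2m(\hat L-\hat\varepsilon)\ge\hat{\mathbb E}[\sigma s]\ge\tfrac\gamma2\mathbb E\bar s-\omega\ge\tfrac\gamma2\mathbb Es-\tfrac32\omega.
$$
Thus $\mathbb Es\le\hat\Lambda$ with $C_{b,c}=21\tau/h+12+18/\log c$. Since $\mathbb E_is_i\le\hat\Lambda/\pi_i$, Lemma 1(ii) gives the tail bound.

For the last claim, the upper bound in Fact 1 gives $\hat L(G')-\hat\varepsilon\le\hat{\mathbb E}[1-G'_{G^*}]$ for every $G'\in\mathcal F$. A minimizer $G$ has $\hat L(G)\le\hat L(G')$. ∎

## Appendix D. Proof of Theorem 4

In (a), (c) and (d), the data lie on the line. We describe class 1, and class 2 is its mirror image with labels exchanged.

**Fact 2.** Let $b\le1/2$ and $p\le1/2$. Let $\xi\ge0$ have an atom of mass $1-p$ at zero and tail $\Pr(\xi>t)=pc^{-t/h}$. Its law $Q$ satisfies Assumption 1.

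*Proof.* It suffices to consider nonempty $V\subseteq[0,\infty)$. Let $t=\inf V$. If $t\le h$, then $V^h$ contains the atom, whose mass is at least $b$. Otherwise $V^h\supseteq V\cup[t-h,t)$, which has mass $Q(V)+(c-1)pc^{-t/h}\ge cQ(V)$. ∎

**Proof of (a).** Place masses $1-b$, $b-\varepsilon$ and $\varepsilon$ at $m$, $m-q$ and $m-q-h$. The teacher errs only at the last point. The $h$-neighbourhood of any set of positive mass contains either the first point or both of the others, so Assumption 1 holds.

Let $G_1$ be $\frac12+\frac x{2m}$ clipped to $[0,1]$, and let $G_2=1-G_1$. The robust radius at each data point is $|x|$, and
$$
2m(L-\varepsilon)=(b-\varepsilon)q-\varepsilon(q+h)=\gamma bq-\varepsilon h.
$$
The stated values follow. In this example the points $\pm m$ lie outside $S$, so $R\ge1/2$ and the right side of (1) is negative. ∎

**Proof of (b).** Place mass $(1-b)/2$ at each of $m$ and $-m$, with correct pseudolabels 1 and 2. Place mass $b/4$ at each of $\pm3m$, with pseudolabel 1, and at each of $\pm(3m+h)$, with pseudolabel 2.

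One ground truth assigns the right pair to class 1 and the left pair to class 2. A second ground truth does the opposite. Both satisfy Assumption 1, with $\varepsilon_i=b/2$ and $\mu=0$. They have the same $P$ and the same teacher, but they differ on mass $b$. Every learner therefore has expected error at least $b/2$ for one of them. ∎

**Proof of (c).** Let $p=2\varepsilon/(1+c^{-2m/h})$, and let class 1 be the law of $m+\xi$ from Fact 2. The sign classifier shows that $\mu=0$. Write $T(t)=pc^{-t/h}$, and let the teacher err exactly when $\xi>t_0$, where $T(t_0)=\varepsilon$.

For any model, $z(t)=s_1(m+t)$ is 1-Lipschitz with values in $[0,2m]$. Fact 1 and Fubini's theorem give
$$
2m(L_1-\varepsilon)\ge(1-2\varepsilon)z(0)-\int_0^\infty z'(t)w(t)\,dt,\qquad w=\min\{T,\ 2\varepsilon-T\}.
$$
The function $w$ is positive, increases to $\varepsilon$ on $[0,t_0]$, and then decreases to zero. Our choice of $p$ gives $w(0)=w(2m)$. For $0<y<\varepsilon$, let $\alpha_y<\beta_y$ be the endpoints of the interval $\{w>y\}$. Then
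$$
\int_0^\infty z'w\,dt=\int_0^\varepsilon\big(z(\beta_y)-z(\alpha_y)\big)dy\le\int_0^\varepsilon\min\{\beta_y-\alpha_y,\ 2m\}\,dy.
$$
The interval lies in $[0,2m]$ when $y>w(0)$ and contains $[0,2m]$ when $y<w(0)$. So $z^*(t)=\min\{t,2m\}$ attains equality. Conversely, equality for almost every $y<w(0)$ forces $z(0)=0$ and $z=2m$ on $[2m,\infty)$. The Lipschitz condition then forces $z=z^*$.

A single model with $G_1+G_2=1$ realizes $z^*$ on both classes, by linear interpolation on $[-m,m]$. Hence every minimizer has shortfall $z^*$, and its certified error at radius $m-kh$ is $T(kh)=pc^{-k}$ for $kh<2m$. ∎

**Proof of (d).** Put $\rho=m-kh$. Let class 1 be the law of $\max\{m-\xi,\rho/2\}$, with $p=\mu$ in Fact 2. This is a 1-Lipschitz image of $\xi$, so Assumption 1 holds. The sign classifier has robust error $\mu$ at radius $m$.

In each class, a fraction $\mu c^{-k}$ of the points are at distance less than $\rho$ from the origin. Whichever label a classifier gives the origin, it fails at radius $\rho$ on all such points of the other class. ∎

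**Proof of (e).** Let $\nu$ have density $\frac12e^{-|t|}$. The dimension-free isoperimetric inequality for $\nu^{\otimes d}$ [16] provides a universal $c>1$ such that
$$
\nu^{\otimes d}(V^1)\ge\min\{c\,\nu^{\otimes d}(V),\ 1/2\}\qquad\text{for all }d\text{ and }V.
$$
Put $\lambda=\log(10n^2)$ and $d=\lceil2e^{2m+\lambda}\log(10n)\rceil$. Let the two classes be the laws of $(m,\xi)$ and $(-m,\xi)$, where $\xi\sim\nu^{\otimes d}$.

Let $\mathcal F$ contain the clipped linear model of the first coordinate, which has zero loss. For each $J\subseteq[d]$ with $|J|\le n$, also include the model $G^J$ with
$$
G_1^J=\min\Big\{1,\ \frac{(\max_{j\in J}\xi_j-\lambda)_+}{2m}\Big\},\qquad G_2^J=1-G_1^J,
$$
where $G_1^\emptyset=0$. Then $\log|\mathcal F|\le1+n\log(d+1)=O(n(m+\log2n))$.

With probability at least $0.9$, every sample point of class 1 has a coordinate $\xi_j\ge2m+\lambda$. Let $J$ collect the first such index from each of these points. An independent point has $\max_{j\in J}\xi_j>\lambda$ with probability at most $ne^{-\lambda}/2=1/(20n)$. Given the labels, the class 2 sample is independent of $J$, so with probability at least $0.95$ all its points have $G^J_1=0$.

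Thus $\hat L(G^J)=0$ with probability at least $0.85$. However, $G^J$ misclassifies at least 95% of class 1, so its error is at least $0.475$. ∎
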